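# Weight Decay Makes Overparameterized Convolutional Residual Networks Adaptive and Minimax Optimal on Low Dimensional Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary classification with ConvResNeXts trained by weight decay, when the log-odds is a Besov function of smoothness $\alpha$ on a $d$-dimensional manifold. For networks with arbitrarily many building blocks, Zhang et al. bounded the excess logistic risk by $n^{-\alpha/(2\alpha+d)+o(1)}$. We prove the bound $O(n^{-2\alpha/(2\alpha+d)})$. It has no logarithmic factor and matches the minimax lower bound. One explicit pair of weight decay parameters attains it simultaneously for every smoothness and every manifold, with an absolute constant number of channels. We also show that building blocks of fixed depth attain any exponent below the optimal one. The proofs show that the weight decay penalty dominates a code length, and that the networks can store a Besov function at a penalty proportional to its optimal number of bits.

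## 1 Introduction

Convolutional residual networks are a standard tool for image classification, and they are routinely trained with more parameters than samples. Most statistical theory describes a different regime. It bounds the approximation error of a network of a given size [4, 5, 6], and then tunes that size to the sample size and to the unknown smoothness.

Zhang et al. [1] removed the cap on the size. They consider labels whose log-odds lies in the Besov space $B^\alpha_{p,q}(\mathcal M)$ of a $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$. Their main theorem treats norm-constrained ConvResNeXts with any sufficiently large number of building blocks, each of depth $L$. For fixed $D$, and up to logarithms and powers of $L$, it bounds the excess logistic risk by
$$
n^{-\frac{(\alpha/d)(1-2/L)}{2(\alpha/d)(1-1/L)+1-2/(pL)}}+e^{-cL}.\tag{1}
$$

### 1.1 Main Results

The bound (1) has three limitations. Its exponent tends to $\alpha/(2\alpha+d)$, which is half the optimal one. The norm constraints must be tuned to $\alpha$, $p$ and $d$. Finally, for fixed $L$ the bound does not tend to zero. We address all three.

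- **The exact rate.** With $L$ of order $D+\log n$, the weight-decayed estimator has excess risk $O(n^{-2\alpha/(2\alpha+d)})$, however overparameterized it is. No estimator does better by more than a constant factor.
- **No tuning.** The two weight decay parameters are explicit functions of $n$ and the architecture.
- **Weaker assumptions.** The approximation theorem of [1] requires $p,q\ge1$, $\alpha>d/p+1$ and at least of order $D$ channels. We use an absolute constant number of channels and allow all $p,q>0$. We need $\alpha>d/p$ for arbitrary input distributions, and only $\alpha>d(1/p-1/2)_+$ when the input density is bounded. The latter range contains discontinuous targets.
- **No error floor.** For fixed $L$, the norm-constrained estimator has excess risk $O(n^{-2\alpha/(2\alpha+d)+C/L})$. This result uses composition across residual blocks, and its constraints are tuned.

### 1.2 Related Works

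Besides [1], the closest work is by Zhang and Wang [2], who showed that weight decay in a parallel network acts as an $\ell_{2/L}$ penalty. For fixed-design regression on a cube, they obtain the Besov rate up to logarithmic factors, with a penalty tuned to $\alpha$. Yang and Zhou [14] treat overparameterized shallow networks for Hölder smoothness below $(d+3)/2$. The results for convolutional networks in [3, 4, 15] restrict the network size.

Rates without logarithms for least squares over ReLU networks are recent. Ou and Bölcskei [11] obtained them for univariate Lipschitz functions, and Nagler [12] for all Hölder classes on a cube. Li et al. [13] use a specially designed activation. In these works the size of the network class is matched to the smoothness. For general Besov classes, the bounds in [5, 9, 10] retain logarithmic factors even with tuned size. To our knowledge, the exact rate was not known for weight-decayed deep networks of unrestricted size, with or without adaptation.

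We borrow several ideas.

- The split into small and large blocks is from [1], and the use of separate input and output channels is from [4].
- Bit extraction goes back to [16, 7]. Siegel [8] applied it to sparse vectors through their gaps, and [11, 12] give versions with bounded weights. Our stack uses the Cantor encoding idea of [17].
- Level-dependent quantization of Besov coefficients is classical [18].
- The passage from code lengths to risk bounds follows Barron and coauthors [19, 20]. A link between weight norms and description length also appears in [21].

**Roadmap.** Section 2 fixes the setting and Section 3 states the results. Section 4 outlines the proofs and proves the key compression lemma. Section 5 discusses what remains open. The appendices contain the other proofs.

## 2 Preliminaries

We write $\sigma(z)=\max\{z,0\}$. An unadorned $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\mathbb B(c,r)$ is an open Euclidean ball.

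### 2.1 Smooth manifold

Let $\mathcal M\subset[-1,1]^D$ be a compact smooth submanifold of dimension $d\ge1$ without boundary. As in [1, 3], we use charts given by projections. By compactness, we can fix $r\in(0,1]$ such that, for every $c\in\mathcal M$, projection onto the tangent space at $c$ maps $\mathcal M\cap\mathbb B(c,5r)$ diffeomorphically onto an open set.

Cover $\mathcal M$ by the sets $U_i=\mathcal M\cap\mathbb B(c_i,r)$, with $c_i\in\mathcal M$ and $1\le i\le C_{\mathcal M}$. Let the columns of $V_i$ be an orthonormal basis of the tangent space at $c_i$, and put
$$
\phi_i(x)=\frac{V_i^\top(x-c_i)}{8r}+\tfrac12\mathbf 1 .
$$
Then $\phi_i$ maps $\mathbb B(c_i,4r)$ into $[0,1]^d$. Fix a smooth partition of unity $\{\rho_i\}$ with $\rho_i$ compactly supported in $U_i$.

### 2.2 Besov functions on a smooth manifold

Let $\alpha>0$, $0<p,q\le\infty$ and $m=\lfloor\alpha\rfloor+1$. Write $\omega_m(f,t)_p$ for the $m$-th modulus of smoothness in $L^p$. On $\mathbb R^d$ or a cube, set
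$$
\|f\|_{B^\alpha_{p,q}}=\|f\|_{L^p}+\big\|t^{-\alpha}\omega_m(f,t)_p\big\|_{L^q(dt/t)} .
$$
For $f$ on $\mathcal M$, let $f_i=(f\rho_i)\circ(\phi_i|_{U_i})^{-1}$, extended by zero to $\mathbb R^d$. Define $\|f\|_{B^\alpha_{p,q}(\mathcal M)}=\sum_i\|f_i\|_{B^\alpha_{p,q}}$.

The cardinal B-spline of degree $m$ is
$$
Q(z)=\frac1{m!}\sum_{j=0}^{m+1}(-1)^j\binom{m+1}{j}\sigma(z-j)^m.\tag{2}
$$
It is nonnegative, supported on $[0,m+1]$ and symmetric about $(m+1)/2$. Its integral is one, and its integer shifts sum to one. For $k\ge0$ and $s\in\{-m,\dots,2^k-1\}^d$, put $Q_{k,s}(u)=\prod_lQ(2^ku_l-s_l)$.

**Proposition 1** (DeVore and Popov [22, Section 5]). *Every $f\in B^\alpha_{p,q}([0,1]^d)$ has an expansion $f=\sum_{k\ge0}2^{-k\alpha}\sum_sa_{k,s}Q_{k,s}$, convergent in $L^p$, with*
$$
\sup_k2^{-kd/p}\|(a_{k,s})_s\|_{\ell^p}\le C(\alpha,p,q,d)\,\|f\|_{B^\alpha_{p,q}} .
$$

### 2.3 Architecture of ConvResNeXt

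We use the bias-free architecture of [1]. The input is extended to $\bar x=(x,1)$. The initial state $z_0(x)\in\mathbb R^{(D+1)\times w}$ has $\bar x$ in its first channel and zeros elsewhere. A kernel $W\in\mathbb R^{w\times K\times w}$ acts by
$$
(W\star z)_{i,j}=\sum_{k,l}W_{j,k,l}\,z_{i+k-1,l},
$$
where positions beyond $D+1$ are zero.

A *building block* is a map $z\mapsto W_L\star\sigma(\cdots\sigma(W_1\star z))$. The network has $N$ *residual blocks*, each containing $M$ building blocks:
$$
f_\theta(x)=\Big\langle W_{\rm out},\Big(\mathrm{id}+\sum_{j=1}^Mf_{N,j}\Big)\circ\cdots\circ\Big(\mathrm{id}+\sum_{j=1}^Mf_{1,j}\Big)(z_0(x))\Big\rangle .
$$
The case $M=1$ is a ConvResNet. We write $B(\theta)$ for the sum of $\|W\|^2$ over all $NML$ kernels.

Throughout, $K\ge2$ and $w\ge w_0$ are fixed. Here $w_0$ is an absolute constant, defined together with the absolute constant $C_0$ in Lemma 4.

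## 3 Theory

We observe $n\ge2$ independent pairs $(x_i,y_i)$. The input has law $\mu$ on $\mathcal M$, and $y\in\{0,1\}$ satisfies $\mathbb P(y=1\mid x)=\eta(f^*(x))$, where $\eta(u)=1/(1+e^{-u})$.

**Assumption 1.** We have $\|f^*\|_{B^\alpha_{p,q}(\mathcal M)}\le C_{\rm F}$ and $|f^*|\le F$, and one of the following holds.

- (a) $\alpha>d/p$, $f^*$ is the continuous representative, and $\mu$ is arbitrary.
- (b) $\alpha>d(1/p-1/2)_+$, and $\mu$ has a bounded density with respect to volume on $\mathcal M$.

In case (b), the image under $\phi_i$ of $\mu$ restricted to $\mathbb B(c_i,4r)$ has a bounded Lebesgue density. Let $C_\mu$ bound these densities.

Unless stated otherwise, constants, including those in $O(\cdot)$, depend only on $\alpha,p,q,d,C_{\rm F},F,C_{\mathcal M},r,C_\mu,w,K$. They do not depend on $n,D,L,M,N$.

Let $\mathcal L_n(f)=\frac1n\sum_i[\log(1+e^{f(x_i)})-y_if(x_i)]$, and let $\mathcal L(f)$ be its population version. The excess risk is $\mathcal E(f)=\mathcal L(f)-\mathcal L(f^*)$. Our estimator is $\hat f=f_{\hat\theta}$ for any measurable choice of
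$$
\hat\theta\in\arg\min_\theta\ \mathcal L_n(f_\theta)+\lambda_1B(\theta)+\lambda_2\|W_{\rm out}\|^2,\tag{3}
$$
where
$$
\lambda_1=\frac KL,\qquad\lambda_2=n^2\Big(\frac{11\kappa}{n}\Big)^L,\qquad\kappa=4w^2KL\big(L+\log_2(wK)\big).\tag{4}
$$
The objective is continuous and coercive, so a minimizer exists. The class in [1] also restricts the range of $f_\theta$ on $\mathcal M$. We do not need this restriction, and instead clip the trained output by $\pi_F(u)=\max\{-F,\min\{u,F\}\}$.

### 3.1 Approximation theory

**Theorem 1.** *Under Assumption 1 there is a constant $C_1$ with the following property. Let $J\ge1$ be an integer, and suppose that*
$$
L\ge C_1(D+J),\qquad MN\ge P:=\big\lceil C_1(2^{dJ}/L^2+J^2)\big\rceil .
$$
*Then for every $A>0$ there is $\theta$ with*
$$
\|W_{\rm out}\|=A,\qquad B(\theta)\le C_0LPA^{-2/L},\qquad\|f_\theta-f^*\|_{L^2(\mu)}\le C_12^{-\alpha J}.
$$
*In case (a) the error bound holds uniformly on $\mathcal M$.*

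The construction in [1] spends one building block on each B-spline. Theorem 1 saves a factor $L^2$ in the leading term. This is the order of the number of bits that a block costs in the estimation error.

The next result frees the block depth from the accuracy.

**Proposition 2.** *Under Assumption 1 there is a constant $C$ with the following property. If $J\ge1$ is an integer, $L\ge CD$, $N\ge CJ$ and $MN\ge C2^{dJ}$, then some $\theta$ satisfies*
$$
\|W_{\rm out}\|^2\le(C2^{dJ})^L,\qquad B(\theta)\le C(L+J),\qquad\|f_\theta-f^*\|_{L^2(\mu)}\le C2^{-\alpha J}.
$$

Both results are proved in Appendix A.

### 3.2 Estimation theory

**Theorem 2.** *Under Assumption 1 there is a constant $C$ such that, whenever $L\ge CD$ and $MN\ge Cn^{d/(2\alpha+d)}$, the estimator (3)–(4) satisfies*
$$
\mathbb E\,\mathcal E(\pi_F\hat f)\le C\Big(n^{-\frac{2\alpha}{2\alpha+d}(1-\frac3L)}+e^{-L/C}+\frac{L^2\log^2n}{n^{1-3/L}}\Big).
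$$
*The same bound holds, without clipping, for $\mathbb E\|\eta(\hat f)-\eta(f^*)\|^2_{L^2(\mu)}$.*

When $L$ is at least a large multiple of $\log n$, the factor $n^{3/L}$ is bounded and $e^{-L/C}\le1/n$. This gives the exact rate.

**Corollary 1.** *Under Assumption 1 there is a constant $C$ such that, if*
$$
C(D+\log n)\le L\le\frac{n^{d/(4\alpha+2d)}}{\log n}\qquad\text{and}\qquad MN\ge Cn^{d/(2\alpha+d)},
$$
*then*
$$
\mathbb E\,\mathcal E(\pi_F\hat f)\le C\,n^{-\frac{2\alpha}{2\alpha+d}} .
$$

Some comments are in order.

- **Adaptivity.** Take $w=w_0$, $K=2$, $L=\lceil\log^2n\rceil$ and any $MN\ge n$. Training then uses no information about $f^*$, $\mu$ or $\mathcal M$. For each class in Assumption 1, Corollary 1 applies once $n$ is large.
- **Overparameterization.** There is no upper bound on $M$ or $N$, and only their product matters.
- **Ambient dimension.** Given the atlas constants, $D$ enters only through the required depth.
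- **Optimality.** Proposition 3 in Appendix C gives a matching lower bound. The slower rate $n^{-\alpha/(2\alpha+d)}$ is called minimax in [1], but the lower bound there concerns a loss that grows linearly in $|f-f^*|$. The excess logistic risk is locally quadratic, so that bound does not apply to it.

For blocks of fixed depth we use norm constraints, as in the main theorem of [1].

**Theorem 3.** *Under Assumption 1 there are constants $C_2,C_3$ with the following property. Let $L\ge C_2D$, $N\ge C_2\log n$ and $MN\ge C_2n^{d/(2\alpha+d)}$. Let $\tilde f$ minimize $\mathcal L_n(f_\theta)$ subject to*
$$
B(\theta)\le B_{\rm res}:=C_2(L+\log n),\qquad\|W_{\rm out}\|^2\le B_{\rm out}:=\big(C_2n^{d/(2\alpha+d)}\big)^L .
$$
*Then*
$$
\mathbb E\,\mathcal E(\pi_F\tilde f)\le C_3L^2\,n^{-\frac{2\alpha}{2\alpha+d}+\frac{C_3}{L}} .
$$

Theorems 2 and 3 are proved in Section 4.2 and Appendix B.

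## 4 Proof overview

### 4.1 Approximation error

- **Step 1: Localize.** Piecewise linear cutoffs reduce the problem to functions on $[0,1]^d$ (Lemma 2).
- **Step 2: Replace coefficients by sets.** We expand the B-spline coefficients in binary. Each level and binary place gives a set of spline locations. At accuracy $2^{-\alpha J}$, these sets together require $O(2^{dJ})$ bits (Lemma 3).
- **Step 3: Store of order $L^2$ bits in each block.** A block with bounded weights can run a short register program (Lemma 4). The program selects one of about $L$ stored words and decodes about $L$ bits from it (Lemma 5).
- **Step 4: Assemble the network.** The splines assigned to one block have disjoint supports. The block locates the only spline that can be nonzero at $x$, looks it up, and evaluates it. Homogeneity then moves the scale into the output layer.

### 4.2 Estimation error

We describe each network by a code whose length is controlled by its own weight norm.

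**Lemma 1.** *Let $L\ge3$ and $B_{\rm res},B_{\rm out}>0$. Put*
$$
G=n\sqrt{B_{\rm out}}\,e^{KB_{\rm res}/2},\qquad\Omega(\theta)=G^{2/L}\,\frac{KB(\theta)}L,
$$
$$
\ell_0=2+(D+1)w\Big\lceil\log_2\big(2G\sqrt{(D+1)w}+1\big)\Big\rceil .
$$
*There is a countable family $\mathcal G$ of functions, with lengths $\ell(g)$ satisfying $\sum_g2^{-\ell(g)}\le1$, such that the following holds for all $M,N$. For every $\theta$ with $B(\theta)\le B_{\rm res}$ and $\|W_{\rm out}\|^2\le B_{\rm out}$, some $g\in\mathcal G$ satisfies*
$$
\sup_{[-1,1]^D}|f_\theta-g|\le\frac{\sqrt{D+1}\,(\Omega(\theta)+1)}n,\qquad\ell(g)\le\kappa\,\Omega(\theta)+\ell_0 .
$$

*Proof.* **Lipschitz constants.** Cauchy–Schwarz gives $\|W\star z\|\le\sqrt K\|W\|\|z\|$. Index the building blocks by $j$, and let $b_j$ be the total squared norm of block $j$. This block fixes $0$ and is Lipschitz with constant
$$
\gamma_j:=\prod_{l=1}^L\sqrt K\|W_{j,l}\|\le(Kb_j/L)^{L/2}.
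$$
Hence the numbers $s_j=(G\gamma_j)^{2/L}$ satisfy $\sum_js_j\le\Omega(\theta)$. Moreover,
$$
\prod_j(1+\gamma_j)\le\prod_j\big(1+\gamma_j^{2/L}\big)^{L/2}\le e^{KB_{\rm res}/2}.\tag{5}
$$

**Rounding.** Delete each block with $G\gamma_j\le1$. For every other block, let $a_j=\lceil\log_2(G\gamma_j)\rceil\ge1$. By homogeneity, this block equals $2^{a_j}/G$ times a block whose kernels satisfy $\sqrt K\|W\|\le1$.

Round the entries of these normalized kernels toward zero, to multiples of $2^{-a_j}/(LwK)$. Each layer remains $1$-Lipschitz and changes by at most $2^{-a_j}/L$ in operator norm. Thus the value of the original block at $z$ changes by at most $\|z\|/G$.

For deleted and rounded blocks alike, $\gamma_j$ does not increase, and the change at $z$ is at most
$$
\min\{G\gamma_j,1\}\,\|z\|/G\le s_j\|z\|/G .
$$
Replace the residual blocks one at a time, using (5) and $\|z_0(x)\|\le\sqrt{D+1}$. The output changes by at most
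$$
\sqrt{B_{\rm out}}\,e^{KB_{\rm res}/2}\sqrt{D+1}\,\sum_js_j/G\le\sqrt{D+1}\,\Omega(\theta)/n .
$$
Next, round the entries of $W_{\rm out}$ toward zero, to multiples of $\sqrt{B_{\rm out}}/(G\sqrt{(D+1)w})$. The final state has norm at most $\sqrt{D+1}\,e^{KB_{\rm res}/2}$, so this adds an error of at most $\sqrt{D+1}/n$. Call the resulting function $g$.

**Coding.** Write down the output layer, and then the surviving building blocks in order. A two-bit marker indicates whether the next building block belongs to the current residual block, opens a new one, or the list has ended. Empty residual blocks are the identity and need no description. The output layer and the end marker take $\ell_0$ bits.

For block $j$, write $a_j$ in unary, followed by the $w^2KL$ rounded entries. With its marker, the block takes at most
$$
2+a_j+w^2KL\big(a_j+3+\log_2(LwK)\big)
$$
bits. Since $s_j>1$, we have $a_j\le1+\frac L2\log_2s_j\le Ls_j$, so this is at most $\kappa s_j$.

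The code is prefix-free. Let $\mathcal G$ be the set of coded functions and $\ell(g)$ the length of a shortest codeword for $g$. Kraft's inequality completes the proof. ∎

**Remark 1.** Each block receives a precision suited to its own strength, and its position among the $MN$ slots is never recorded. This avoids logarithms of $n$ and $MN$ in the leading term. The bound (5) also replaces the factor $\exp((KB_{\rm res}/L)^{L/2})$ of [1], which lets Theorem 3 take $B_{\rm res}$ of order $\log n$ at fixed $L$.

## 5 Discussions

With blocks of logarithmic depth, replacing an optimally tuned estimator by an arbitrarily large weight-decayed network costs only a constant factor in minimax risk.

As in [1, 2], the results concern global minimizers and say nothing about gradient descent. Bit extraction is used only to exhibit a competitor in (3), and we do not claim that the minimizer has that form. The parameter $\lambda_2$ is very small, just as the output norm bound in [1] is very large. Our proof does not cover $\lambda_1=\lambda_2$. It also requires $L\ge CD$ and does not exploit large kernels. Finally, we do not know whether the loss $n^{C_3/L}$ in Theorem 3 is necessary.

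## A Proof of the approximation theory

Let $f_i$ be the local pieces of $f^*$ from Section 2.2. Put $\bar p=\infty$ in case (a) and $\bar p=2$ in case (b). Constants do not depend on $J$, or on the parameter $T$ introduced below.

### A.1 Localizing the target function

Let $e_{ij}=(c_j-c_i)/\|c_j-c_i\|$, and define
$$
\psi_i(x)=\sigma\Big(1-\frac1r\sum_{j:\|c_j-c_i\|\ge3r}\sigma\big(\langle e_{ij},x-c_i\rangle-r\big)\Big)\in[0,1].
$$

**Lemma 2.** *The function $\psi_i$ vanishes on $\mathcal M\setminus\mathbb B(c_i,4r)$. For continuous functions $g_i$ on $\mathbb R^d$,*
$$
\Big\|f^*-\sum_i\psi_i\cdot(g_i\circ\phi_i)\Big\|_{L^2(\mu)}\le C\sum_i\|f_i-g_i\|_{L^{\bar p}([0,1]^d)} .
$$
*In case (a) the left side may be replaced by the supremum norm on $\mathcal M$.*

*Proof.* Clearly $\psi_i=1$ on $U_i$. Suppose $x\in\mathcal M$ and $\|x-c_i\|\ge4r$, and choose $j$ with $x\in U_j$. Then $\|c_j-c_i\|\ge3r$ and $\langle e_{ij},x-c_i\rangle\ge2r$, so $\psi_i(x)=0$.

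Since $\phi_i$ is injective on $\mathcal M\cap\mathbb B(c_i,4r)$, we have $f_i\circ\phi_i=f^*\rho_i$ there. Hence $f^*=\sum_i\psi_i\cdot(f_i\circ\phi_i)$ on $\mathcal M$. Subtract and apply the triangle inequality, using the density bound $C_\mu$ in case (b). ∎

### A.2 Replacing B-spline coefficients by sets

Put $\Pi=2(m+1)$ and $Z_k=\{0,\dots,2^k-1\}$. Every spline index at level $k$ has a unique representation
$$
s=\nu-m\mathbf 1+\Pi\zeta,\qquad\nu\in\{0,\dots,\Pi-1\}^d,\quad\zeta\in Z_k^d .
$$
Call a nonempty set $S$ of indices *separated* if its elements share the same $\nu$. For such a set, $|S|\le2^{kd}$, and we define
$$
I_k(S)=|S|\log_2\big(2^{kd+1}/|S|\big)\ge|S| .
$$

**Lemma 3.** *For each $i$ and $J\ge1$ there is a list of $O(J^2)$ triples $(c,k,S)$, with $|c|\le2^{O(J)}$, $k=O(J)$ and $S$ separated, such that*
$$
\sum_{(c,k,S)}I_k(S)\le C2^{dJ}.
$$
*The function $g_i=\sum_{(c,k,S)}c\sum_{s\in S}Q_{k,s}$ satisfies $\|f_i-g_i\|_{L^{\bar p}([0,1]^d)}\le C2^{-\alpha J}$.*

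*Proof.* Apply Proposition 1 to $f_i$. Level $k$ has $O(2^{kd})$ indices, so by Hölder's inequality the coefficient bound persists when $p$ is decreased. We may therefore assume
$$
p<\infty,\qquad p\le\bar p,\qquad\alpha>\vartheta d/p,\quad\text{where }\vartheta=1-p/\bar p .
$$
After dividing $f_i$ by a constant, we have $\sum_s|a_{k,s}|^p\le2^{kd}$ for all $k$. Choose $\beta>d/p$ with $\beta\vartheta<\alpha$, and set
$$
j_k=\begin{cases}-(\alpha+1)(J-k),&k\le J,\\ \beta(k-J),&k>J.\end{cases}
$$

Expand $|a_{k,s}|$ in binary and keep the places $2^j$ with $j\ge j_k$. For each level $k$, kept place $j$, sign and residue $\nu$, let $S$ consist of the indices with that residue whose coefficient has that sign and has digit one in place $j$. If $S$ is nonempty, list $(\pm2^{j-k\alpha},k,S)$.

**Size of the list.** Every $s\in S$ has $|a_{k,s}|\ge2^j$, so
$$
|S|\le2^{kd}\min\{1,2^{-jp}\}.
$$
A nonempty set therefore requires $j_k\le j\le kd/p$. As $\beta>d/p$, this forces $k=O(J)$ and $|j|=O(J)$.

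**Number of bits.** Fix $p'\in(d/\beta,p)$. Since $t\log_2(2/t)\le Ct^{p'/p}$ on $(0,1]$, we have $I_k(S)\le C2^{kd}\min\{1,2^{-jp'}\}$. Summing over places, signs, residues and levels gives at most
$$
C\sum_{k\le J}2^{kd}(1+J-k)+C2^{dJ}\sum_{k>J}2^{-(\beta p'-d)(k-J)}=O(2^{dJ}).
$$

**Error.** The discarded part $a'_{k,s}$ of a coefficient satisfies $|a'_{k,s}|\le\min\{|a_{k,s}|,2^{j_k+1}\}$. Since the splines at one level are nonnegative and sum to one on the cube,
$$
\Big\|\sum_sa'_{k,s}Q_{k,s}\Big\|_{L^\infty}\le2^{j_k+1}.
$$
When $\bar p=2$, Jensen's inequality also gives
$$
\Big\|\sum_sa'_{k,s}Q_{k,s}\Big\|_{L^2}^2\le2^{-kd}\sum_s|a'_{k,s}|^2\le2^{(j_k+1)(2-p)}.
$$
Thus level $k$ contributes an $L^{\bar p}$ error of at most $2\cdot2^{-\alpha J}2^{-(J-k)}$ if $k\le J$, and at most $2\cdot2^{-\alpha J}2^{-(\alpha-\beta\vartheta)(k-J)}$ if $k>J$. The discarded series converges absolutely in $L^{\bar p}$, and its sum $f_i-g_i$ has norm $O(2^{-\alpha J})$. ∎

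### A.3 Running a program in a convolutional block

A *program* acts on $R$ real registers $r_1,\dots,r_R$, initially zero, and outputs $r_1$. It is a finite list of instructions of two kinds.

- An *update* overwrites a register with $b+\sum_l\big(a_l\sigma(r_l)+a_l'\sigma(-r_l)\big)$, where $|a_l|,|a_l'|\le3$.
- A *read* overwrites a register with $\langle a,x\rangle$, where $\|a\|_\infty\le1$.

An update has length $1$ and a read has length $D+1$. For an integer $T$, a program has *cost* at most $T$ if its total length is at most $T$ and all its biases satisfy $|b|\le2^T$. Costs are subadditive under concatenation.

All loops below are unrolled and reuse their registers. Long sums and products are accumulated one term at a time, and coordinates are read again when needed. Hence an absolute constant $R$ suffices throughout.

Sums of two registers, absolute values, minima and the clipping $\mathrm{cl}(z)=\sigma(z)-\sigma(z-1)$ have cost $O(1)$. Multiplication by a constant $c$ has cost $O(\log(2+|c|))$, by repeated doubling.

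Products are computed as in Yarotsky [6, Proposition 2]. For the tent map $\tau(u)=1-|2u-1|$ and $u\in[0,1]$,
$$
\Big|u^2-u+\sum_{j=1}^T4^{-j}\tau^{\circ j}(u)\Big|\le4^{-T-1}.
$$
Combine this with $uv=2(\frac{u+v}2)^2-\frac{u^2}2-\frac{v^2}2$ and clip the result. A product of two numbers in $[0,1]$ is then computed to accuracy $4^{-T}$ at cost $O(T)$, with bounded biases and with a result in $[0,1]$.

**Lemma 4.** *Let $w_0=4R+6$ and $C_0=18w_0^2$. If $L\ge2T+D+2$, every program of cost at most $T$ is computed by a building block whose kernels all satisfy $\|W\|^2\le C_0$. The block depends only on channel 1, which holds $\bar x$. It writes only to one prescribed other channel, whose first entry receives the output.*

*Proof.* Store a *virtual channel* $v\in\mathbb R^{D+1}$ as the two channels $\sigma(v)$ and $\sigma(-v)$. Since $K\ge2$, one layer can replace each virtual channel by any linear combination of the stored channels and their shifts. Here the shift of $v$ is $(v_2,\dots,v_{D+1},0)$.

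Use $R+3$ virtual channels: a copy of $\bar x$, a tape, a constant channel, and $R$ channels whose first entries are the registers. The first layer sets the first three to $\bar x$ and the others to zero. Then $D$ shifts and $T$ doublings put $2^T$ in the first entry of the constant channel.

An update now takes one layer, with its bias supplied through the weight $b2^{-T}$. A read takes $D+1$ layers. The first resets the tape to $\bar x$ and the target to zero. The $i$-th of the others adds $a_i$ times the tape to the target while shifting the tape. Register channels are never shifted, so their other entries never affect the registers.

Pad with identity layers, and let the last layer write the channel of $r_1$ to the prescribed channel. Each kernel has at most $2w_0^2$ nonzero entries, all of modulus at most $3$. ∎

### A.4 Storing a set

**Lemma 5.** *Let $b\ge0$ and $T\ge b+1$ be integers. Let $S\subset\{1,\dots,2^b\}$ be nonempty, and put $I=|S|\log_2(2^{b+1}/|S|)$. Then $S$ can be partitioned into at most $1+I/T^2$ sets $S'$ with the following property. A program of cost $O(T)$ maps any register value $v\in\mathbb R$ to a number $\chi_{S'}(v)\in[0,1]$, and $\chi_{S'}(v)=\mathbf 1\{v\in S'\}$ for $v\in\{1,\dots,2^b\}$.*

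*Proof.* **Encoding.** List $S$ as $s_1<s_2<\cdots$, put $s_0=0$, and write the gaps $s_i-s_{i-1}$ in binary. Each gap has at most $T$ digits. The gaps sum to at most $2^b$, so by concavity of the logarithm they have at most $I$ digits in total.

Cut the list into consecutive *runs*, closing a run as soon as it has at least $T$ digits. There are at most $\lceil I/T\rceil$ runs, each with fewer than $2T$ digits. In each run, replace the first gap by the first element itself. The run now has fewer than $3T$ digits, and its partial sums are its elements. Group the runs consecutively, $T$ at a time. This gives at most $\lceil I/T^2\rceil$ sets $S'$.

For each run, write its numbers in order, most significant digit first. Follow each digit by a flag, which equals one exactly when that digit ends a number. Pad the resulting bit string $\xi_1\xi_2\cdots$ with zeros, and store it as the word $\omega=\sum_j2\xi_j3^{-j}\in[0,1]$.

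**Selection.** Suppose the runs of $S'$ have first elements $t_1<t_2<\cdots$ and words $\omega_1,\omega_2,\dots$. With $\omega_0=0$, compute
$$
\omega=\sum_j(\omega_j-\omega_{j-1})\,\mathrm{cl}(v-t_j+1)
$$
at cost $O(T)$. For integer $v$, this is the word of the last run with $t_j\le v$, or zero if there is none. No other run of $S'$ can contain $v$.

**Decoding.** A word is at most $1/3$ if its first bit is zero, and at least $2/3$ otherwise. Hence the instructions $\xi\leftarrow\mathrm{cl}(3\omega-1)$ and $\omega\leftarrow3\omega-2\xi$ pop the first bit.

Put $\epsilon=2^{-T}$, and initialize $g=0$, $z=\epsilon v$ and $o=\epsilon$. Repeat the following $3T$ times: pop a digit $\xi$, pop a flag $\xi'$, and execute
$$
g\leftarrow2g+\epsilon\xi,\quad g'\leftarrow\sigma(g+\xi'-1),\quad z\leftarrow z-g',\quad g\leftarrow g-g',\quad o\leftarrow\min\{o,|z|\}.
$$
Output $\chi_{S'}(v)=1-2^To$. The cost is $O(T)$, and $o\in[0,\epsilon]$ for every real $v$.

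Now let $v\in\{1,\dots,2^b\}$. Then $g/\epsilon$ is the part of the current number read so far, so $0\le g\le1$ and $g'=\xi'g$. Consequently $z$ starts at $\epsilon v\ge\epsilon$ and passes through exactly the values $\epsilon(v-s)$, for $s$ in the selected run. At the end, $o=0$ if $v$ belongs to that run, and $o=\epsilon$ otherwise. ∎

### A.5 Proof of Theorem 1

Let $T$ be an integer that is at least a large constant times $D+J$.

**Locating the spline.** The function $\mathrm{dist}(t,Z_k)$ is computed exactly at cost $O(k+1)$. Start from $z=t-(2^k-1)/2$, apply $z\leftarrow|z|-2^{j-2}$ for $j=k,\dots,1$, and return $|z|$. Each step folds a centered grid of $2^j$ points onto a centered grid of $2^{j-1}$ points and preserves the distance to the grid.

It follows that
$$
\hat\zeta(t)=t+\tfrac14-\mathrm{dist}(t+\tfrac14,Z_k)
$$
also has cost $O(k+1)$. It equals $\zeta$ whenever $\zeta\in Z_k$ and $|t-\zeta|<1/4$.

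Fix a chart $i$ and a triple $(c,k,S)$ from Lemma 3, with residue $\nu$. Identify $s\in S$ with the integer $1+\sum_l2^{k(l-1)}\zeta_l$. Partition $S$ by Lemma 5 with $b=kd$. Define
$$
\varphi(t)=Q\big((m+1)(2t+\tfrac12)\big),\qquad t_l=\frac{2^k\phi_i(x)_l-\nu_l+m}{\Pi}-\frac14 .
$$
The function $\varphi$ is even, takes values in $[0,1]$ and vanishes outside $(-\frac14,\frac14)$. Also $Q_{k,s}(\phi_i(x))=\prod_l\varphi(t_l-\zeta_l)$. For each part $S'$ and every $x$,
$$
\sum_{s\in S'}Q_{k,s}(\phi_i(x))=\chi_{S'}\Big(1+\sum_l2^{k(l-1)}\hat\zeta(t_l)\Big)\prod_l\varphi\big(\mathrm{dist}(t_l,Z_k)\big).\tag{6}
$$
Indeed, if every $t_l$ is at distance less than $1/4$ from $Z_k$, only the nearest grid point can contribute, and the argument of $\chi_{S'}$ is its index. Otherwise both sides vanish.

**Evaluating it.** The numbers $t_l$, $\psi_i(x)$ and the first factor in (6) are computed exactly at cost $O(D+J+T)=O(T)$. By (2) and symmetry, for $t\ge0$ the value $\varphi(t)$ is a fixed linear combination of the $m$-th powers of the numbers
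$$
\sigma\Big(\frac12-2t-\frac j{m+1}\Big)\in[0,1],\qquad0\le j\le m+1 .
$$
Use approximate products for these powers, clip each computed value of $\varphi$ to $[0,1]$, and multiply the factors approximately. Only $O(1)$ products are needed. So $c\,\psi_i(x)$ times (6) is computed with uniform error $2^{O(J)}4^{-T}$, at cost at most $C'T$ for an integer constant $C'\ge1$.

By Lemmas 3 and 5, the number of these programs over all charts, triples and parts is $O(J^2+2^{dJ}/T^2)$. Their sum differs from $\sum_i\psi_i\cdot(g_i\circ\phi_i)$ by at most $2^{O(J)}4^{-T}\le2^{-\alpha J}$. By Lemmas 2 and 3, it approximates $f^*$ with the stated error.

**Assembling the network.** Take $T=\lfloor L/(5C')\rfloor$. If $C_1$ is large enough, this $T$ is admissible, there are at most $P$ programs, and Lemma 4 turns each into a building block that writes to channel 2.

Place these blocks in any slots and set the other blocks to zero. Channel 1 never changes, so the first entry of channel 2 accumulates the sum of the outputs. Multiply every kernel by $A^{-1/L}$, and let $W_{\rm out}$ read that entry with weight $A$. By homogeneity, $f_\theta$ equals the sum of the programs, and $B(\theta)\le C_0LPA^{-2/L}$. ∎

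### A.6 Proof of Proposition 2

Here many weak blocks look up polynomial coefficients, and a few strong blocks, composed in sequence, do the arithmetic.

**Piecewise polynomials.** By Lemma 3, $g_i$ is a sum of $O(2^{dJ})$ splines, with levels at most $k_*=O(J)$ and coefficients of modulus at most $2^{O(J)}$. It is therefore Lipschitz on $\mathbb R^d$ with constant $2^{O(J)}$. Each spline is a polynomial on each of $(m+1)^d$ dyadic cubes and vanishes elsewhere. Hence, for $h\in[0,1]$,
$$
g_i(u-h\mathbf 1)=\sum_{\gamma\in\{0,\dots,m\}^d}u^\gamma\,\Gamma_{i,\gamma}(u),\qquad\Gamma_{i,\gamma}=\sum_{l=1}^Pa_l\mathbf 1_{E_l},\qquad\sum_l|a_l|\le\Lambda .
$$
The coefficients $a_l$ and the half-open cubes $E_l$ depend on $i,\gamma,h$. The faces of the cubes have coordinates in $h+2^{-k_*}\mathbb Z$. The numbers $P=O(2^{dJ})$ and $\Lambda=2^{O(J)}$ can be chosen at least one and independent of $i,\gamma,h$.

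Let $\delta=2^{-C''J}\le2^{-k_*}$, where $C''$ is a large constant. Call $x$ *bad* if some coordinate of some $\phi_i(x)$ lies within $\delta^2$ of $h+2^{-k_*}\mathbb Z$. If $h$ is uniform on $[0,\delta]$, each fixed $x$ is bad with probability at most $2dC_{\mathcal M}\delta$. By Fubini's theorem, we can fix $h\in[0,\delta]$ for which the bad set has $\mu$-measure $O(\delta)$.

**Tables.** For each $(i,\gamma)$, consider the *table*
$$
\sum_{l=1}^P\frac{a_l}\Lambda\min\big\{\delta^2,\ \mathrm{dist}(\phi_i(x),\mathbb R^d\setminus E_l)\big\}.\tag{7}
$$
It always lies in $[-\delta^2,\delta^2]$, and it equals $\delta^2\Gamma_{i,\gamma}(\phi_i(x))/\Lambda$ unless $x$ is bad. The distance in (7) is the positive part of a minimum of $2d$ affine functions. So each summand is a program of cost $O(D)$, independently of $J$.

**The main program.** For each of the $O(1)$ pairs $(i,\gamma)$, do the following.

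1. Clear a register, add the table (7) to it, and multiply by $\delta^{-2}$.
2. Multiply its positive and negative parts by $\psi_i(x)\prod_l\mathrm{cl}(\phi_i(x)_l)^{\gamma_l}$, to accuracy $\delta$.
3. Multiply the difference by $\Lambda$ and add it to the output.

Apart from the $O(1)$ table calls, this program has length $O(D+J)$ and biases $O(\sqrt D)$. Its output is $O(\Lambda)$ everywhere.

For $x\in\mathcal M$ with $\psi_i(x)\ne0$, we have $\phi_i(x)\in[0,1]^d$, so the clipping has no effect. Off the bad set, the output is thus within $2^{O(J)}\delta$ of $\sum_i\psi_i\cdot(g_i\circ\phi_i)$. Its squared $L^2(\mu)$ distance to $f^*$ is at most $C2^{-2\alpha J}+2^{O(J)}\delta$, with implied constants independent of $C''$. This is $O(2^{-2\alpha J})$ when $C''$ is large.

**Realization.** Put $\epsilon=P^{-L/2}$. The residual state keeps $\bar x$ in channel 1, and $\epsilon r_1,\dots,\epsilon r_R$ in the first entries of channels $2,\dots,R+1$.

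For a table call, compile the $P$ summands by Lemma 4, directing their outputs to the target register. Multiply all their kernels by $\epsilon^{1/L}=P^{-1/2}$. These blocks add $\epsilon$ times the table. They fit in $\lceil P/M\rceil$ residual blocks and contribute at most $C_0L$ to $B(\theta)$.

Since $L\ge CD$, the instructions between table calls can be cut into $O(1+J/L)$ segments, each of cost at most $\lfloor L/4\rfloor$. Give each segment its own residual block, with one nonzero building block. This block follows the construction of Lemma 4 with two changes:

- Its first layer loads $\epsilon\bar x$ and two copies of the stored register channels. The instructions act on one copy.
- Its last layer outputs the difference between the new and the old copy.

This uses $2(2R+3)=w_0$ channels and keeps $\|W\|^2\le C_0$. By positive homogeneity, the block runs the segment at scale $\epsilon$. The skip connection then replaces the old register values by the new ones.

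Finally, $W_{\rm out}$ reads the first register with weight $1/\epsilon$. We obtain $\|W_{\rm out}\|^2=P^L$ and $B(\theta)=O(L+J)$. The construction uses $O(J+P/M)$ residual blocks, which is at most $N$ under the hypotheses. ∎

## B Proof of the estimation theory

### B.1 From code lengths to risk

Let $p_u$ be the Bernoulli law with mean $\eta(u)$. Define the squared Hellinger distances
$$
h(u,v)=1-\sum_y\sqrt{p_u(y)p_v(y)},\qquad H(f)=\int h(f,f^*)\,d\mu .
$$
Since $|\partial_u\log p_u(y)|\le1$, the logistic loss is $1$-Lipschitz and $|\partial_uh|\le1/2$. Cauchy–Schwarz gives $|\eta(u)-\eta(v)|^2\le2h(u,v)$.

Taylor's theorem and $\eta'\le1/4$ give, for every $f$,
$$
\mathcal E(f)\le\tfrac18\|f-f^*\|^2_{L^2(\mu)}.\tag{8}
$$
Clipping does not increase $|\eta(f)-\eta(f^*)|$, and $\eta'\ge e^{-F}/4$ on $[-F,F]$. Therefore
$$
\mathcal E(\pi_Ff)\le2e^{2F}\|\eta(f)-\eta(f^*)\|_{L^2(\mu)}^2\le4e^{2F}H(f).\tag{9}
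$$
It thus suffices to bound $H$.

**Lemma 6.** *In the setting of Lemma 1, assume also that $L\ge D$. There is a random variable $U$ with $\mathbb EU\le0$ such that, simultaneously for all $\theta$ satisfying the two norm bounds,*
$$
2H(f_\theta)\le\mathcal L_n(f_\theta)-\mathcal L_n(f^*)+\frac{4\kappa\,\Omega(\theta)}n+\frac{2(\kappa+\ell_0+U)}n .
$$

*Proof.* Write $\mathcal E_n(g)=\mathcal L_n(g)-\mathcal L_n(f^*)$. For fixed $g$, independence gives
$$
\mathbb E\,e^{-n\mathcal E_n(g)/2}=(1-H(g))^n\le e^{-nH(g)}.
$$
Set $U=\sup_{g\in\mathcal G}\{nH(g)-\frac n2\mathcal E_n(g)-\ell(g)\}$. Then $\mathbb Ee^U\le\sum_ge^{-\ell(g)}\le1$, so $\mathbb EU\le0$ by Jensen's inequality.

Given $\theta$, take $g$ from Lemma 1. The two Lipschitz bounds and the definition of $U$ yield
$$
2H(f_\theta)\le\mathcal E_n(f_\theta)+2\|f_\theta-g\|_\infty+\frac{2(\ell(g)+U)}n .
$$
Insert the bounds of Lemma 1 and use $\sqrt{D+1}\le\kappa$. ∎

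### B.2 Proof of Theorem 2

The objective (3) equals $\log2<1$ at $\theta=0$, and the loss is nonnegative. Hence $\hat\theta$ always satisfies the norm bounds with $B_{\rm res}=L/K$ and $B_{\rm out}=1/\lambda_2$. For these values,
$$
G=\Big(\frac{en}{11\kappa}\Big)^{L/2},\qquad\frac{4\kappa\,\Omega(\theta)}n=\frac{4e}{11}\,\lambda_1B(\theta)\le\lambda_1B(\theta).
$$
Since $G\le n^{L/2}$ and $D\le L$, we also have $\kappa+\ell_0=O(L^2\log n)$.

Apply Lemma 6 to $\hat\theta$, and compare its objective value with that of an arbitrary nonrandom $\theta$. Taking expectations and using (8), we obtain
$$
2\,\mathbb EH(\hat f)\le\inf_\theta\Big\{\tfrac18\|f_\theta-f^*\|^2_{L^2(\mu)}+\lambda_1B(\theta)+\lambda_2\|W_{\rm out}\|^2\Big\}+\frac{CL^2\log n}n.\tag{10}
$$

We may assume $L\ge\max\{4,2C_1D\}$. Put $\bar n=n^{1-3/L}$ and
$$
J=\min\Big\{\Big\lceil\frac{\log_2\bar n}{2\alpha+d}\Big\rceil,\ \Big\lfloor\frac L{2C_1}\Big\rfloor\Big\}\ge1 .
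$$
Then $L\ge C_1(D+J)$. The number $P$ in Theorem 1 is $O(2^{dJ})=O(n^{d/(2\alpha+d)})$, so $P\le MN$.

Use Theorem 1 with $A^2=1/(n\lambda_2)$. Then $A^{-2/L}=11\kappa/\bar n$, and the penalty of the resulting network is at most
$$
\frac{11KC_0\,\kappa P}{\bar n}+\frac1n\le C\,\frac{2^{dJ}+L^2J^2}{\bar n}.
$$
Here $\kappa=O(L^2)$ has cancelled the factor $L^{-2}$ in $P$. Now (10) gives
$$
\mathbb EH(\hat f)\le C\Big(2^{-2\alpha J}+\frac{2^{dJ}}{\bar n}+\frac{L^2\log^2n}{\bar n}\Big).
$$
By the choice of $J$, the first two terms are $O(\bar n^{-2\alpha/(2\alpha+d)}+e^{-L/C})$. Both assertions follow from (9). ∎

**Remark 2.** In case (a), if $0\le f^*\le1$, Theorem 2 also holds under the range restriction $0\le f_\theta\le1$ on $\mathcal M$ used in [1]. The zero network remains feasible. If the comparison network $f$ has uniform error $\epsilon$, replace it by $(f+\epsilon)/(1+2\epsilon)$. This takes one more building block and has uniform error at most $2\epsilon$.

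### B.3 Proof of Theorem 3

Apply Proposition 2 with $J=\lceil\log_2n/(2\alpha+d)\rceil$. If $C_2$ is large enough, its hypotheses hold and its network satisfies both constraints. Lemma 6, the minimality of $\tilde f$ and (8) give
$$
2\,\mathbb EH(\tilde f)\le Cn^{-\frac{2\alpha}{2\alpha+d}}+\frac{4\kappa\sup_\theta\Omega(\theta)+2(\kappa+\ell_0)}n,
$$
where the supremum is over the constrained class. Put $t=KB_{\rm res}/L=KC_2(1+\log n/L)$. Since $te^t\le e^{2t}$,
$$
\Omega(\theta)\le n^{2/L}B_{\rm out}^{1/L}\,te^t\le C\,n^{\frac d{2\alpha+d}+\frac{2+2KC_2}L}.
$$
Also $\log G=O(L\log n)$, so $\kappa+\ell_0=O(L^2\log n)$. Finally, $\kappa=O(L^2)$ and $\log n=O(n^{d/(2\alpha+d)})$. The theorem follows from (9). ∎

## C Lower bound of error

This is the classical Assouad argument [23], included to confirm the benchmark for the logistic risk. In this section, constants may also depend on $\mathcal M$ and its atlas.

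**Proposition 3.** *Let $\mu$ be normalized volume on $\mathcal M$, and let $C_{\rm F},F>0$. There is $c>0$ such that, for all large $n$,*
$$
\inf_{\hat f}\ \sup_{f^*}\ \mathbb E\,\mathcal E(\hat f)\ge c\,n^{-\frac{2\alpha}{2\alpha+d}} .
$$
*The infimum is over all estimators. The supremum is over smooth $f^*$ with $\|f^*\|_{B^\alpha_{p,q}(\mathcal M)}\le C_{\rm F}$ and $|f^*|\le F$.*

*Proof.* Let $\delta=n^{-1/(2\alpha+d)}$. For small $t$, balls of radius $t$ centered on $\mathcal M$ have $\mu$-measure of order $t^d$, uniformly in the center. Hence there are $V\asymp\delta^{-d}$ disjoint balls $\mathbb B(z_j,\delta)$ with $z_j\in\mathcal M$.

Fix a smooth $\chi:\mathbb R^D\to[0,1]$ that is supported in $\mathbb B(0,1)$ and equals one on $\mathbb B(0,1/2)$. For $\xi\in\{\pm1\}^V$, put
$$
f_\xi(x)=c_0\delta^\alpha\sum_j\xi_j\,\chi\big((x-z_j)/\delta\big).
$$
The local pieces of $f_\xi$ are supported in $[0,1]^d$, and their derivatives of order $l\le m$ are $O(c_0\delta^{\alpha-l})$. Their moduli of smoothness are therefore $O(c_0\delta^\alpha\min\{1,(t/\delta)^m\})$. Since $0<\alpha<m$, the Besov norm of $f_\xi$ is $O(c_0)$. So every $f_\xi$ is admissible when $c_0$ is a small constant.

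Suppose $\xi$ and $\xi'$ differ in one coordinate. By (8), the Kullback–Leibler divergence between the two laws of the sample is at most $\frac n8\|f_\xi-f_{\xi'}\|^2_{L^2(\mu)}=O(c_0^2)$. For small $c_0$, their total variation distance is at most $1/2$. Under the uniform prior on $\xi$, any estimate of $\xi_j$ is therefore wrong with probability at least $1/4$.

Given $\hat f$, let $\hat\xi_j$ be the sign for which $\eta(f_\xi)$ is closest to $\eta(\hat f)$ in $L^2(\mu)$ on the $j$-th ball. When $f^*=f_\xi$, Pinsker's inequality and the triangle inequality give
$$
\mathcal E(\hat f)\ge2\|\eta(\hat f)-\eta(f_\xi)\|^2_{L^2(\mu)}\ge c\,\delta^{2\alpha+d}\,\#\{j:\hat\xi_j\ne\xi_j\}.
$$
The average risk is thus at least $c\,\delta^{2\alpha+d}V/4$, which is of order $n^{-2\alpha/(2\alpha+d)}$. ∎
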